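# Online Video-Ad Allocation with Frequency Caps and Small Bids: The Ratio 1 − 1/e Characterizes Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A video service shows ads to the same user in many breaks, and advertisers limit how often one user sees an ad. We study online allocation with such frequency caps, budgets, and adversarial targeting. Suppose that no advertiser can spend more than an $R$ fraction of its budget on one user. We give a randomized $(1-1/e-O(R^{1/3}))$-competitive algorithm when the feasible ad sets of each break form a matroid, as they do when all ads have equal length. This is optimal as $R\to0$. Conversely, consider any break format that is not a matroid, or ads of any two distinct lengths. Then every randomized algorithm falls short of $1-1/e$ by a small constant, however small the bids are.

## 1 Introduction

Two classical theorems of online advertising give the same competitive ratio. Random priorities achieve $1-1/e$ when each ad can be displayed once [Karp *et al.*, 1990; Aggarwal *et al.*, 2011]. Budget balancing achieves $1-1/e$ when bids are small relative to budgets [Mehta *et al.*, 2007; Buchbinder *et al.*, 2007]. Their best-known common generalization, the ad-auction problem with arbitrary bids, does not admit this ratio [Panigrahi and Zhang, 2026].

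Sumita *et al.* [2017] extended the second theorem to video-ads, building on Goel *et al.* [2010]. In their problem, a user arrives once, reveals a viewing capacity, and receives distinct ads whose lengths fit that capacity. They showed that lengths do not lower the optimal ratio under small bids. They also pointed out that the capacity has to be known on arrival.

In a streaming service, viewing time is revealed in installments. A user reaches one break after another and returns on later days, and the breaks of different users interleave. The rule that a user should not see an ad too often, called a *frequency cap*, then links these breaks. A cap is used up by a few displays, whereas a budget is shared among many users. Thus the situations of both classical theorems occur together, one inside the other. This paper asks whether $1-1/e$ is still attainable, and whether lengths are still harmless.

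### 1.1 Our Contributions

Our results hold against an oblivious adversary that may change the eligible ads from break to break.

- Suppose that each advertiser can spend at most an $R$ fraction of its budget on one user. We give a polynomial-time $(1-1/e-O(R^{1/3}))$-competitive algorithm when the breaks and the caps are matroid constraints. For knapsack breaks in which each eligible ad occupies at most an $\epsilon$ fraction of the break, the ratio is $1-1/e-O(\epsilon+R^{1/3})$.
- The ratio $1-1/e-O(R^{1/3})$ also holds for vertex-weighted online matching with budgets on disjoint groups of offline vertices, if each weight is at most $R$ times its group's budget. As $R\to0$, this contains both classical theorems.
- For every break format that is not a matroid, the optimal small-bid ratio is strictly below $1-1/e$. The same holds for knapsack breaks with any two distinct ad lengths. The gap that we prove is small: $10^{-8}$ for two lengths.

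Hence the optimal small-bid ratio of a nontrivial format equals $1-1/e$ if and only if the format is a matroid. This is an online counterpart of the characterization of matroids by the greedy algorithm [Edmonds, 1971].

**Relationship with Earlier Work**

With small bids, the greedy algorithm is nearly $1/2$-competitive for our problem by submodularity [Fisher *et al.*, 1978]. Buchbinder *et al.* [2014] studied frequency caps when each advertiser has one value for all impressions. Feldman *et al.* [2009] discussed caps under stochastic arrivals. Kell and Panigrahi [2016] obtained $1-1/e$ for nested budgets when bids are small relative to all of them, which excludes a small cap.

The closest work is by Hathcock *et al.* [2024]. For one ad per break, their results give $1-1/e$ for the fractional version of our problem. Their integral results require either that bids be small relative to every constraint, including the caps, or that all bids of an advertiser be equal. To our knowledge, $1-1/e$ was not known for user-dependent bids with small caps, even with one ad per break.

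**Techniques**

Our algorithm divides each budget into equal slices. Mehta *et al.* [2007] spend such slices in order. We instead attach each offer of an advertiser for a user to a random slice, which also determines its priority. The analysis adapts the threshold argument of Devanur *et al.* [2013] and its matroid version by Hathcock *et al.* [2024].

The obstacle is that the times at which slices run out depend on the priorities, which invalidates that argument. We remove the dependence by closing slices according to independent replays of the past. Simulation is used for related purposes in stochastic matching [Brubach *et al.*, 2020].

Our impossibility proof inserts a middle phase into the triangular instance of Karp *et al.* [1990], as does the proof of Panigrahi and Zhang [2026]. In our instance no budget is ever binding. Instead, auxiliary triangular instances put prices on the slots of a break. These prices expose a loss whenever one ad competes with a pair of ads.

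### 1.2 Organization

Section 2 defines the problem. Section 3 presents and analyzes the algorithm. Section 4 proves the impossibility result and the characterization. Section 5 concludes the paper.

## 2 Video-Ad Allocation with Frequency Caps

### 2.1 Setting

Each advertiser $i$ has a budget $B_i>0$. An *offer* $a$ has an advertiser $i(a)$, a user $u(a)$, and a bid $b_a>0$ that is paid for each display. It also has a matroid $\mathcal L_a$ on the breaks of its user, whose independent sets are the permitted sets of displays. A cap of $f$ displays is a uniform matroid. A rule such as "once a day and three times a week" is a laminar matroid.

Breaks $j=1,\dots,m$ arrive one by one. Break $j$ belongs to a user $u_j$ and has a subset-closed family $\mathcal C_j$ of sets of offers for that user. The offers in $E_j=\{a:\{a\}\in\mathcal C_j\}$ are *eligible*. An offer is revealed no later than the first break at which it is eligible. Its matroid is known on the breaks that have arrived.

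At break $j$, the algorithm irrevocably displays a member of $\mathcal C_j$. The breaks at which $a$ is displayed must be independent in $\mathcal L_a$, and advertiser $i$ must pay at most $B_i$ in total. Let ALG be the revenue and OPT the offline optimum. The algorithm is *$\beta$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\beta\cdot\mathrm{OPT}$ on every instance. Define

$$R_{\max}=\max_{i,u}\ \frac1{B_i}\sum_{a:\ i(a)=i,\ u(a)=u}b_a\operatorname{rank}(\mathcal L_a).$$

### 2.2 Types of Breaks

In a *knapsack break*, each offer has a length $t_a$, and $\mathcal C_j=\{S\subseteq E_j:t(S)\le T_j\}$, where $t(S)=\sum_{a\in S}t_a$. Suppose that each user has one knapsack break and one offer per advertiser. Then we recover the problem of Sumita *et al.* [2017] in which advertisers pay their bids, with the same $R_{\max}$.

In a *matroid break*, $\mathcal C_j$ is the family of independent sets of a matroid. One example is a knapsack break with equal lengths. Another adds the rule that at most one ad from each product category is shown.

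A *format* is a subset-closed family $\mathcal F$ on a finite set of *slots* that contains a nonempty set. A break *of format $\mathcal F$* assigns disjoint, possibly empty, sets of offers to the slots. A set of these offers is feasible if it uses each slot at most once and the used slots form a member of $\mathcal F$. If $\mathcal F$ is a matroid, then every such break is a matroid break.

## 3 An Optimal Algorithm for Matroid Breaks

### 3.1 Framework

Give each offer a size $t_a>0$, the same at all breaks. Let $\mathrm{Bl}_j:2^{E_j}\to2^{E_j}$ be monotone under inclusion. For a linearly ordered set $A\subseteq E_j$, define

$$\mathrm{Sel}_j(A)=\bigl\{a\in A: a\notin \mathrm{Bl}_j(\{x\in A:x\text{ precedes }a\})\bigr\}.$$

For $\alpha\in(0,1]$, we call $\mathrm{Bl}_j$ an *$\alpha$-blocking rule* if, for every ordered $A$, we have $\mathrm{Sel}_j(A)\in\mathcal C_j$ and

$$\alpha\cdot t(S\cap \mathrm{Bl}_j(A))\le t(\mathrm{Sel}_j(A))\qquad\text{for all }S\in\mathcal C_j.\tag{1}$$

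Taking $A=\emptyset$ shows that $\mathrm{Bl}_j(\emptyset)=\emptyset$.

**Lemma 1.** *A matroid break has a $1$-blocking rule with unit sizes. A knapsack break with $t_a\le\epsilon T_j$ for all $a\in E_j$, where $\epsilon<1$, has a $(1-\epsilon)$-blocking rule with lengths as sizes.*

*Proof.* For a matroid, let $\mathrm{Bl}_j$ be the span. Then $\mathrm{Sel}_j(A)$ is the greedy basis of $A$, and an independent subset of the span of $A$ is no larger than this basis.

For a knapsack, let $\mathrm{Bl}_j(X)=E_j$ if $t(X)>(1-\epsilon)T_j$, and $\mathrm{Bl}_j(X)=\emptyset$ otherwise. Then $\mathrm{Sel}_j(A)$ is a prefix of $A$ of length at most $T_j$. Its length exceeds $(1-\epsilon)T_j$ whenever $\mathrm{Bl}_j(A)\ne\emptyset$. □

### 3.2 Algorithm

Fix a positive integer $K$. For $k=1,\dots,K+1$, put

$$\gamma=1+\frac1{\alpha K},\qquad g_k=\gamma^{k-K-1},\qquad d_k=1-g_k,\qquad \Gamma_K=\alpha(1-\gamma^{-K}).$$

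The *discounts* $d_k$ decrease to $d_{K+1}=0$. Summing a geometric series gives

$$\alpha d_{\theta+1}+\frac1K\sum_{k=1}^{\theta}g_k=\Gamma_K\qquad(\theta=0,\dots,K).\tag{2}$$

A *slice* is a pair $(i,k)$ with $1\le k\le K$. A *schedule* is a sequence $Z_1\subseteq\dots\subseteq Z_m$, where $Z_j$ is the set of slices that are *closed* at break $j$.

Given a schedule and a *level* $k_a\in\{1,\dots,K\}$ for each offer, we define a *run* as follows. Put $w_a=b_ad_{k_a}$. Order the offers by decreasing $w_a/t_a$, breaking ties by a fixed order. At break $j$, let $A_j$ consist of the offers $a\in E_j$ such that

- $(i(a),k_a)\notin Z_j$, and
- $j$ is not spanned in $\mathcal L_a$ by the earlier breaks at which the run selected $a$.

The run selects $S_j=\mathrm{Sel}_j(A_j)$. It respects all constraints except possibly the budgets. For a fixed schedule, the parts of a run that belong to different users do not interact.

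**Algorithm 1: Allocation with random budget slices**

Set a counter $Y_{ik}\leftarrow0$ for each slice. For each break $j$:

1. Draw an independent uniform level $k_a$ for each newly revealed offer. Keep it for all later breaks.
2. Set $Z_j\leftarrow\{(i,k):Y_{ik}\ge B_i/K\}$.
3. Extend the run with levels $(k_a)$ to break $j$, obtaining $S_j$.
4. Scan $S_j$, and display each offer whose advertiser can still pay its bid.
5. Draw fresh independent uniform levels $(k'_a)$ for the revealed offers of $u_j$. Replay the breaks of $u_j$ up to $j$ with these levels and the recorded schedule. Let $S'_j$ be the set selected at break $j$.
6. For each $a\in S'_j$, add $b_a$ to $Y_{i(a),k'_a}$.

The displayed sets are feasible because all constraints are subset-closed. Each break requires one replay of one user's history. Thus, for the rules in Lemma 1, the running time is polynomial given independence oracles for the matroids.

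The following theorem is our main positive result.

**Theorem 1.** *Suppose that Algorithm 1 uses an $\alpha$-blocking rule at every break, that $(K+3)R\le1$, and that one of the following holds:*

*(A) $R_{\max}\le R$.*

*(B) All breaks are matroid breaks with the rule of Lemma 1 and $\alpha=1$. Every feasible set contains at most one offer per advertiser. Every offer has a cap of one display and satisfies $b_a\le RB_{i(a)}$.*

*Then the competitive ratio of Algorithm 1 is at least*

$$\Gamma_K\cdot\frac{(1-R)\bigl(1-\sqrt{(K+3)R}\bigr)}{(1+KR)\bigl(1+\sqrt{KR}\bigr)}.$$

*For $K=\lceil R^{-1/3}\rceil$, this is at least $\alpha(1-e^{-1/\alpha})-O(R^{1/3})$.*

Since $\alpha(1-e^{-1/\alpha})\ge\alpha(1-1/e)$, case (A) and Lemma 1 give the first claim of Section 1.1.

In case (B), all breaks may belong to one user. With one ad per break, this is vertex-weighted matching with budgets on groups of offline vertices. Taking the budgets very large gives ordinary vertex-weighted matching. Making each offer eligible at only one break gives the ad-auction problem with small bids.

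The expression $\alpha(1-e^{-1/\alpha})$ also appears in Sumita *et al.* [2017]. Their users do not return, and any $\alpha$-approximation oracle suffices there. Section 4 shows that even an exact oracle does not give $1-1/e$ in our setting.

### 3.3 Analysis

For a run, let $W_{ik}$ be the sum of the bids selected from slice $(i,k)$, counted with multiplicity. For a fixed schedule, let $M_{ik}$ be its expectation over independent uniform levels. Write $W_i$, $M_i$, and $Y_i$ for the sums over $k$.

We first prove an inequality that holds for every fixed schedule.

**Lemma 2.** *For every schedule,*

$$\Gamma_K\cdot\mathrm{OPT}\le\sum_iM_i+\sum_{(i,k)\in Z_m}(B_i/K-M_{ik})^+.$$

*Proof.* Fix an optimal solution $(S_j^*)$, and let $J_a^*=\{j:a\in S_j^*\}$. A superscript $-a$ refers to the run in which offer $a$ is deleted and the other levels are unchanged. For a set $A$, let $A[\lambda]=\{x\in A:w_x/t_x\ge\lambda\}$. For $a\in S_j^*$, define

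$$\tau_{aj}=t_a\int_0^\infty\mathbf 1\bigl\{a\in\mathrm{Bl}_j(A_j^{-a}[\lambda])\bigr\}\,d\lambda .$$

The integrand is nonincreasing and eventually zero. The value $\tau_{aj}$ does not depend on $k_a$.

*Step 1: the thresholds are paid for by the selected offers.* We claim that, after every break and for every $x\ne a$, the breaks selected for $x$ in the full run are spanned in $\mathcal L_x$ by those selected for $x$ in the run without $a$.

Suppose that this holds before break $j$. Then $A_j^{-a}\subseteq A_j$. Let $x\in S_j\setminus\{a\}$. If $x\in A_j^{-a}$, then monotonicity of $\mathrm{Bl}_j$ gives $x\in S_j^{-a}$. Otherwise $j$ is already spanned for $x$ in the run without $a$. This proves the claim by induction, and hence $A_j^{-a}\subseteq A_j$ for all $j$.

The set $A_j[\lambda]$ is a prefix of $A_j$, so $\mathrm{Sel}_j(A_j[\lambda])=S_j[\lambda]$. By monotonicity and (1),

$$\alpha\sum_{a\in S_j^*}\tau_{aj}\le\int_0^\infty\alpha\, t\bigl(S_j^*\cap\mathrm{Bl}_j(A_j[\lambda])\bigr)d\lambda\le\int_0^\infty t(S_j[\lambda])\,d\lambda=\sum_{x\in S_j}w_x.$$

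Summing over $j$ and taking expectations gives

$$\sum_{i,k}d_kM_{ik}\ge\alpha\sum_a\sum_{j\in J_a^*}\mathbb E[\tau_{aj}].\tag{3}$$

*Step 2: offers above their thresholds are selected.* An offer that precedes $a$ is available and selected at the same breaks in both runs. Indeed, its fate depends only on its own history and on the offers that precede it.

Suppose that $(i(a),k_a)\notin Z_m$, $j\in J_a^*$, and $w_a>\tau_{aj}$. The members of $A_j$ that precede $a$ lie in $A_j^{-a}[w_a/t_a]$, so they do not block $a$. Therefore either $a\in S_j$, or $j$ is spanned by the earlier selections of $a$. Since $J_a^*$ is independent, $a$ is selected at least $|\{j\in J_a^*:w_a>\tau_{aj}\}|$ times.

Put $V_{ik}=M_{ik}$ if $(i,k)\notin Z_m$, and $V_{ik}=B_i/K$ otherwise. Then

$$V_{ik}\ge\frac1K\sum_{a:\,i(a)=i}\ \sum_{j\in J_a^*}b_a\Pr[b_ad_k>\tau_{aj}].\tag{4}$$

For a slice outside $Z_m$, this follows from the preceding paragraph and the independence of $k_a$ and $\tau_{aj}$. For a slice in $Z_m$, it holds because the optimal solution respects the budget $B_i$.

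*Step 3: combining the bounds.* By (3) and (4),

$$\sum_{i,k}(d_kM_{ik}+g_kV_{ik})\ge\sum_a\sum_{j\in J_a^*}\mathbb E\Bigl[\alpha\tau_{aj}+\frac{b_a}K\sum_{k:\ b_ad_k>\tau_{aj}}g_k\Bigr].$$

The innermost sum ranges over $k=1,\dots,\theta$ for some $\theta$, and $\tau_{aj}\ge b_ad_{\theta+1}$. By (2), the right side is at least $\Gamma_K\cdot\mathrm{OPT}$. The left side equals $\sum_iM_i+\sum_{(i,k)\in Z_m}g_k(B_i/K-M_{ik})$, and $0<g_k\le1$. □

In Algorithm 1, the schedule is determined by the replay levels, so it is independent of $(k_a)$. Let $\mathcal G$ denote all replay levels. From now on, $W_{ik}$ refers to the run in line 3 and $Y_{ik}$ to the final counter. Thus $M_{ik}=\mathbb E[W_{ik}\mid\mathcal G]$ is a random variable.

Next, we show that the counters track the expected spending.

**Lemma 3.** *Under (A) or (B), we have $\mathbb E[Y_{ik}]=\mathbb E[M_{ik}]$ and*

$$\mathbb E[(Y_{ik}-M_{ik})^2]\le RB_i\,\mathbb E[M_{ik}],\qquad \mathbb E[(Y_i-M_i)^2]\le RB_i\,\mathbb E[M_i].$$

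*Proof.* Let $X_j$ be the increment of $Y_{ik}$ at break $j$. Let $\mu_j$ be its expectation given the earlier replays. These replays determine $Z_1,\dots,Z_j$, and the levels in line 5 are fresh. Hence $\mu_j$ is the expected contribution of break $j$ to $W_{ik}$ under the realized schedule.

It follows that $Y_{ik}-M_{ik}=\sum_j(X_j-\mu_j)$ is a sum of martingale differences. Under either assumption, $0\le X_j\le RB_i$. So the second moment is at most $\sum_j\mathbb E[X_j^2]\le RB_i\,\mathbb E[M_{ik}]$. The increments of $Y_i$ are also at most $RB_i$, and the same argument applies. □

Finally, we bound the fluctuation of the run. Under (B), the spending of one advertiser need not be a sum of small independent terms, so we bound the variances in aggregate.

**Lemma 4.** *Under (A) or (B), every fixed schedule satisfies*

$$\sum_i\frac{\operatorname{Var}(W_i)}{B_i}\le(K+2)R\sum_iM_i.$$

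*Proof.* Under (A), $W_i$ is a sum over users of independent terms in $[0,RB_i]$. Hence $\operatorname{Var}(W_i)\le RB_iM_i$.

Assume (B). We use the Efron–Stein inequality [Boucheron *et al.*, 2013, Theorem 3.1] in the following form. If $f$ is a function of independent variables and $f_a$ does not depend on the $a$th variable, then $\operatorname{Var}(f)\le\sum_a\mathbb E[(f-f_a)^2]$.

First consider adding one offer $x$ to an ordered set $A$ at a matroid break. Rejected offers remain rejected, predecessors of $x$ are unaffected, and the rank does not decrease. So the selection is unchanged, or gains $x$, or exchanges one successor $x'$ of $x$ for $x$.

We claim that, after every break, the unused offers of the full run are those of the run without $a$, plus at most one *extra* offer. The extra offer is $a$ or a successor of $a$. Initially it is $a$. If there is no extra offer, or it is unavailable at a break, both runs select the same set. Otherwise the three cases above keep the extra offer, remove it, or replace it by a successor. This proves the claim.

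If $a$ is never selected, the two runs therefore select the same offers. Otherwise, their sets of selected offers differ by $a$ and at most one successor $x$. Since $d_K=1/(K+1)$ and $d_Kb_x\le w_x\le w_a\le b_a$, we have $b_x\le(K+1)b_a$. Also $b_a^2/B_{i(a)}\le Rb_a$, and likewise for $x$. If $a$ and $x$ have the same advertiser, their contributions have opposite signs. Thus

$$\sum_i\frac{(W_i-W_i^{-a})^2}{B_i}\le(K+2)R\,b_a\cdot\mathbf 1\{a\text{ is selected}\}.$$

Sum over $a$, take expectations, and apply the Efron–Stein inequality to each $W_i$. □

*Proof of Theorem 1.* Let $\overline W=\sum_i\mathbb E[W_i]$. If $(i,k)\in Z_m$, then $Y_{ik}\ge B_i/K$. By Markov's inequality, this event has probability at most $K\,\mathbb E[M_{ik}]/B_i$. On this event, $(B_i/K-M_{ik})^+\le|Y_{ik}-M_{ik}|$. The Cauchy–Schwarz inequality and Lemma 3 give

$$\mathbb E\bigl[(B_i/K-M_{ik})^+\,\mathbf 1\{(i,k)\in Z_m\}\bigr]\le\sqrt{KR}\;\mathbb E[M_{ik}].$$

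Applying Lemma 2 conditionally on $\mathcal G$, we obtain

$$\Gamma_K\cdot\mathrm{OPT}\le(1+\sqrt{KR})\,\overline W.\tag{5}$$

It remains to compare $\overline W$ with the revenue. A counter stops growing once its slice is closed, so it never exceeds $B_i/K+RB_i$. Hence $Y_i\le B_i':=(1+KR)B_i$. Since $Y_i$ and $M_i$ are determined by $\mathcal G$, Lemmas 3 and 4 give

$$\sum_i\frac{\mathbb E[(W_i-Y_i)^2]}{B_i}=\sum_i\frac{\mathbb E[\operatorname{Var}(W_i\mid\mathcal G)]+\mathbb E[(M_i-Y_i)^2]}{B_i}\le(K+3)R\,\overline W.$$

We have $\Pr[W_i>B_i']\le\mathbb E[W_i]/B_i$. Two applications of the Cauchy–Schwarz inequality yield

$$\sum_i\mathbb E[(W_i-B_i')^+]\le\sum_i\sqrt{\frac{\mathbb E[(W_i-Y_i)^2]}{B_i}\,\mathbb E[W_i]}\le\sqrt{(K+3)R}\;\overline W.$$

If line 4 ever skips an offer of advertiser $i$, then $i$ has already paid more than $(1-R)B_i$. So $i$ pays at least

$$\min\{W_i,(1-R)B_i\}\ge\frac{1-R}{1+KR}\min\{W_i,B_i'\}.$$

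Consequently,

$$\mathbb E[\mathrm{ALG}]\ge\frac{1-R}{1+KR}\bigl(1-\sqrt{(K+3)R}\bigr)\overline W.$$

Together with (5), this proves the stated ratio.

For the last assertion, put $z=1/\alpha$. The inequalities $(1+z/K)^K\ge1+z$ and $K\ln(1+z/K)\ge z-z^2/(2K)$ give

$$\gamma^{-K}-e^{-z}\le\frac{z^2}{2K(1+z)}.$$

Hence $\Gamma_K\ge\alpha(1-e^{-1/\alpha})-1/(2K)$. For $K=\lceil R^{-1/3}\rceil$, all losses are $O(R^{1/3})$. □

## 4 Breaks That Are Not Matroids

The following theorem is the converse of Theorem 1. It makes no assumption on running time.

**Theorem 2.** *If a format $\mathcal F$ is not a matroid, then there is $c>0$ such that no randomized algorithm is $(1-1/e-c)$-competitive for breaks of format $\mathcal F$. For knapsack breaks with any two given lengths $t<t'$, the same holds with $c=10^{-8}$.*

*Both statements hold with one user, one offer per advertiser, caps of one display, and arbitrarily large budgets. The eligible offers vary between breaks.*

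Throughout this section, $\Gamma=1-1/e$, and an offer is *used* once it has been displayed.

### 4.1 Construction

A nonempty subset-closed family is a matroid if and only if the following holds [Schrijver, 2003, Theorem 39.1]. For all members $X,Y$ with $|X\setminus Y|=1$ and $|Y\setminus X|=2$, some element of $Y\setminus X$ can be added to $X$ within the family. Hence there are a slot set $I$ and distinct slots $s_0,s_1,s_2\notin I$ such that

$$I\cup\{s_0\},\ I\cup\{s_1,s_2\}\in\mathcal F,\qquad I\cup\{s_0,s_1\},\ I\cup\{s_0,s_2\}\notin\mathcal F.\tag{6}$$

Set

$$h=1000(|I|+4),\qquad n=9h^2,\qquad q=0.9,\qquad p_l=1-q^{5-l}\quad(l=1,\dots,5).$$

There are $2h$ *short* offers, each with bid $1$. There is also a *market* $v$ for each $v\in\{1,2,3,4\}$ and for each slot $v\in I$. Market $v$ has *price* $p_v$, where $p_v=1$ for $v\in I$. It consists of $n$ offers, each with bid $p_v/\Gamma$.

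An *elimination break* on a pool of offers assigns the whole pool to slot $s_1$ and leaves the other slots empty. After the break, a uniformly random offer is removed from the pool. The input has three phases.

1. Starting from the pool of all short offers, perform $h$ elimination breaks.
2. Split the remaining $h$ short offers into pairs uniformly at random, and process the pairs in turn. A pair receives breaks at *steps* $l=1,\dots,\Lambda$, where $\Lambda\le5$. After each step $l\le4$, the next step occurs independently with probability $q$. At step $l$, the two offers of the pair are assigned to $s_1$ and $s_2$. Market $l$ is assigned to $s_0$ if $l\le4$, and each market $v\in I$ is assigned to slot $v$.
3. For $v\in I$, let $P_v$ be the number of breaks in Phase 2. For $v\in\{1,\dots,4\}$, let $P_v$ be the number of pairs with $\Lambda>v$. For each market $v$, remove $P_v$ uniformly random offers, and perform $n-P_v$ elimination breaks on the rest.

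A *reference solution* displays every offer once. In an elimination break, it displays the offer about to be removed. At the last step of a pair, it fills $I\cup\{s_1,s_2\}$, and at earlier steps it fills $I\cup\{s_0\}$. It fills the market slots with the offers removed at the start of Phase 3. Thus every input in the distribution has

$$\mathrm{OPT}=2h+\frac n\Gamma\sum_vp_v.\tag{7}$$

### 4.2 Analysis

Fix a deterministic algorithm. The first lemma is the bound of Karp *et al.* [1990], with some offers used in advance.

**Lemma 5.** *Suppose that a pool of $N$ offers, of which $Q$ are already used, receives $N$ elimination breaks. The expected number of these offers that are used at the end is at most $\Gamma(N+Q)+1$.*

*Proof.* Put $f=Q/N$. A random removal preserves the expected fraction of used offers in the pool. The $r$th break raises this fraction by at most $1/(N-r+1)$. So the $r$th removed offer is used with probability at most $\psi(r/N)$, where $\psi(y)=\min\{1,f-\ln(1-y)\}$ and $\psi(1)=1$. Since $\psi$ is nondecreasing, the sum of these probabilities is at most

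$$1+N\int_0^1\psi(y)\,dy=1+N(f+1-e^{f-1})\le1+\Gamma N(1+f).\qquad\square$$

Let $U_1$ and $U_2$ be the numbers of short offers displayed in Phases 1 and 2. Let $Q_v$ be the number of offers of market $v$ displayed in Phase 2. That phase has at most $3h$ breaks, so $P_v,Q_v\le3h$.

Condition on the first two phases. The $P_v$ offers removed from market $v$ contain $P_vQ_v/n\le1$ used offers in expectation. By Lemma 5, the expected revenue from market $v$ is at most

$$\frac{p_v}{\Gamma}\bigl(\Gamma(n-P_v+Q_v)+2\bigr).$$

Put $\Delta=U_2+\sum_vp_v(Q_v-P_v)$. Since $2/\Gamma<3.2$, equation (7) gives

$$\mathbb E[\mathrm{ALG}]-\Gamma\cdot\mathrm{OPT}\le\mathbb E[U_1+\Delta]-2\Gamma h+3.2(|I|+4).\tag{8}$$

Let $\phi$ be the fraction of used offers among the $h$ short offers that remain after Phase 1. We now bound the contributions of Phases 2 and 1 in terms of $\phi$.

**Lemma 6.** $\mathbb E[\Delta]\le h\cdot\mathbb E\bigl[1-\phi-\tfrac{p_1}2(1-\phi^2)+0.04073\bigr]$.

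*Proof.* Consider a break at step $l$, and let $y_l$ be the number of short offers displayed in it. If $y_l=0$, the market offers displayed have total price at most $|I|+p_l$. If $y_l\ge1$, then by (6) either $s_0$ or a slot of $I$ is empty. The total price is then at most $|I|$, because $p_l\le1$.

In the reference solution, the total price is $|I|+p_l$ before the last step and $|I|$ at the last step. Therefore a pair contributes at most

$$p_\Lambda+\sum_{l=1}^{\Lambda}\bigl(y_l-p_l\mathbf 1\{y_l\ge1\}\bigr)\tag{9}$$

to $\Delta$. The first term has expectation $1-q^4-4(1-q)q^4=0.08146$.

Suppose that step $l$ is reached with $k$ unused offers in the pair. We claim that the terms of the sum in (9) from step $l$ onward have conditional expectation at most $k-p_l\mathbf 1\{k\ge1\}$. This is clear if $k=0$ or $l=5$. Otherwise, we use backward induction on $l$. If $y_l\ge1$, these terms total at most $k-p_l$. If $y_l=0$, their expectation is at most

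$$q(k-p_{l+1})=q(k-1)+1-p_l\le k-p_l.$$

This proves the claim.

At the start of Phase 2, the pairs contain $h(1-\phi)$ unused offers in total. Given Phase 1, a random pair consists of two used offers with probability $\phi(h\phi-1)/(h-1)\le\phi^2$. Summing (9) over the $h/2$ pairs proves the lemma. □

**Lemma 7.** *Let $H=\sum_{r=h+1}^{2h}1/r$. Then $\mathbb E[U_1]\le h(1-H+\mathbb E[\phi])$ and $\mathbb E[\phi^2]\le H^2+1/h$.*

*Proof.* As in Lemma 5, the $r$th removed offer is used with probability at most $\sum_{s=1}^r1/(2h-s+1)$. The sum of these bounds over $r=1,\dots,h$ is

$$\sum_{s=1}^h\frac{h-s+1}{2h-s+1}=h(1-H).$$

Adding the $h\phi$ used offers that remain gives the first inequality.

The displays raise the used fraction of the pool by at most $H$ in total. Let $D$ be the total change in this fraction caused by the removals. It is a sum of $h$ martingale differences, each of absolute value at most $1/h$. Since $0\le\phi\le H+D$, we get $\mathbb E[\phi^2]\le H^2+\mathbb E[D^2]\le H^2+1/h$. □

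*Proof of Theorem 2.* We have $\ln2-1/(2h)\le H\le\ln2$ and $p_1=0.3439$. Lemmas 6 and 7 give

$$\mathbb E[U_1+\Delta]-2\Gamma h\le h\Bigl(\frac2e-\ln2-\frac{p_1}2\bigl(1-(\ln2)^2\bigr)+0.04073\Bigr)+1.$$

Here $2/e-\ln2<0.04262$ and $\frac{p_1}2(1-(\ln2)^2)>0.08933$. So the right side is less than $-0.0059h+1$. By (8) and the choice of $h$,

$$\mathbb E[\mathrm{ALG}]-\Gamma\cdot\mathrm{OPT}<-0.0027h+1<-h/500.$$

This holds for every deterministic algorithm, and OPT is constant over the distribution. By averaging, every randomized algorithm has ratio less than $\Gamma-h/(500\cdot\mathrm{OPT})$ on some input.

For two lengths $t<t'$, take $I=\emptyset$. Give the short offers length $t$ and the market offers length $t'$. Use capacities $t$, $\max\{2t,t'\}$, and $t'$ in Phases 1, 2, and 3, respectively. An elimination break then has room for exactly one eligible offer. A break of Phase 2 has room for a subset of the pair or for one market offer, and for nothing else. These are the feasible sets analyzed above. Finally, $h=4000$ and $\mathrm{OPT}<3\cdot10^8$, so the gap exceeds $10^{-8}$. □

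For a format $\mathcal F$, consider the supremum of the randomized competitive ratios on instances with breaks of format $\mathcal F$ and $R_{\max}\le R$. Let $\rho(\mathcal F)$ be its limit as $R\to0$.

**Corollary 1.** *If $\mathcal F$ is a matroid, then $\rho(\mathcal F)=1-1/e$. Otherwise $\rho(\mathcal F)<1-1/e$.*

*Proof.* For a matroid, Theorem 1 gives the lower bound, and Lemma 5 with $Q=0$ and $N\to\infty$ gives the upper bound. The other case is Theorem 2. □

## 5 Conclusion

We determined which break formats retain the ratio $1-1/e$ under small bids when users return and ads have frequency caps. For matroid breaks, combining caps with budgets causes no loss in the limit. Unequal video lengths are harmless when each user arrives once, but they strictly lower the optimal ratio when users return and targeting varies.

We did not determine the optimal ratio for knapsack breaks with arbitrary lengths, and we made no attempt to optimize the gap in Theorem 2. It also remains open whether Algorithm 1 keeps its guarantee when slices are closed by actual spending instead of by replays.
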